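# Curvature of Small Control Sets and the Gap in the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth control-affine problems with a free endpoint, a linear terminal cost and controls in $\varepsilon U$, where $U\subset\mathbb R^m$, $m\ge2$, is a smooth convex body of positive curvature. The curvature of $\varepsilon U$ blows up as $\varepsilon\to0$, and we ask whether this forces all extremals to be optimal. We estimate the largest loss of an extremal and the distance between the reachable set and its convex hull. If the switching functions of the linearized system have only simple zeros, both quantities are exponentially small in $1/\varepsilon$, and under a transversality condition we compute their common rate. If the zeros have order at most $k\ge2$, both are $O(\varepsilon^{2k/(k-1)})$, and this order is exact under an explicit nondegeneracy condition.

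**Résumé**

**Courbure des petits ensembles de contrôle et défaut du principe du maximum.** Pour des problèmes lisses, affines en le contrôle, à coût final linéaire et à contrôles dans un petit convexe lisse de courbure strictement positive, nous estimons le défaut d'optimalité des extrémales et le défaut de convexité de l'ensemble accessible. Ils sont exponentiellement petits si les fonctions de commutation du système linéarisé n'ont que des zéros simples, et majorés par une puissance explicite si ces zéros sont d'ordre borné. Ces estimations sont optimales sous des hypothèses de non-dégénérescence.

## 1 Introduction

Given a unit vector $\xi\in\mathbb R^n$ and a small $\varepsilon>0$, we study the problem

$$\text{Minimize } -\langle\xi,x(1)\rangle, \tag{P}$$

subject to

$$\dot x(t)=f(t,x(t))+F(t,x(t))u(t),\quad u(t)\in\varepsilon U\ \text{ a.e. in }[0,1],\qquad x(0)=x_0. \tag{1}$$

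Write $\mathcal U_\varepsilon$ for the set of measurable controls with values in $\varepsilon U$, $x_u$ for the trajectory of $u$, and $E(u):=x_u(1)$. The reachable set is $\mathcal R_\varepsilon:=E(\mathcal U_\varepsilon)$. Let $p$ be the adjoint state along $(x_u,u)$ with $p(1)=\xi$. The derivative of the Hamiltonian with respect to the control is the *switching function* $\sigma(t):=F(t,x_u(t))^Tp(t)$.

**Definition 1.1** *The pair $(u,\xi)$ is an* extremal *if $u(t)$ maximizes $\langle\sigma(t),\cdot\rangle$ over $\varepsilon U$ for a.e. $t$. The* gap *of the maximum principle and the* convexity defect *are*

$$\Gamma(\varepsilon):=\sup_{(u,\xi)\text{ extremal}}\ \sup_{\tilde u\in\mathcal U_\varepsilon}\langle\xi,E(\tilde u)-E(u)\rangle,\qquad D(\varepsilon):=\sup_{y\in\operatorname{co}\mathcal R_\varepsilon}\operatorname{dist}(y,\mathcal R_\varepsilon). \tag{2}$$

Hoehener [8] gave a sufficient condition for a weak, that is $L^\infty$-local, minimum in which the curvature of the control set can take the place of the Legendre-Clebsch condition. The curvature enters with the weight $|\sigma(t)|$. For $\varepsilon U$ it is of order $1/\varepsilon$, so it dominates the second variation as long as $\sigma$ stays away from zero. This suggests that small curved control sets might make all extremals optimal. When $n>m$, however, the weight vanishes somewhere for suitable $\xi$.

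We determine what is left of this expectation. Under the assumptions of Theorem 3.1, which include simple zeros and transversality,

$$\lim_{\varepsilon\to0}\varepsilon\log\Gamma(\varepsilon)=\lim_{\varepsilon\to0}\varepsilon\log D(\varepsilon)=-2/\kappa_*.$$

Here $\kappa_*$ comes from an isoperimetric problem involving the curvature of $U$. If $\kappa_*>0$, then for every small $\varepsilon$ some extremal is not optimal and $\mathcal R_\varepsilon$ is not convex, although no power of $\varepsilon$ detects this. Theorem 3.2 treats zeros of higher order.

Exact convexity of reachable sets is known in several other situations. Pliś [11] treated uniformly convex velocity sets in small time, Polyak [12] small $L^2$-balls of controls (see also [10]), and Reißig [13] small balls of initial states. Quantitative convexity for set-valued integrals and linear systems is studied in [3], [7], [14]. The convex hull is described by extremals in [9], for invertible $F$. For controls in a ball, extremals through a zero of $\sigma$ are constructed in [1], sufficient conditions for their local optimality are given in [2], [5], and the logarithmic singularity of their flow is analyzed in [4]. For nonlinear systems with $n>m$, the only earlier general bound on (2) that we know of is $O(\varepsilon^2)$, which follows by linearization.

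## 2 Notations and assumptions

We assume the following throughout.

**(A1)** The maps $f$ and $F$ are of class $C^\infty$ on $[0,1]\times\mathbb R^n$, and the trajectory $\bar x$ of $u=0$ exists on $[0,1]$.

**(A2)** $m\ge2$, and $U\subset\mathbb R^m$ is a compact convex body with $C^3$ boundary and positive definite second fundamental form.

A smooth nominal control can be absorbed into $f$. We always take $\varepsilon$ small, so all trajectories stay near $\bar x$ and $\mathcal R_\varepsilon$ is compact by Filippov's theorem. The letters $c,C$ denote positive constants independent of $\varepsilon$ and of the controls.

For $\nu\ne0$, let $\mathbf u(\nu)$ be the maximizer of $\langle\nu,\cdot\rangle$ on $U$, and let $\pi_\nu$ be the orthogonal projection onto $\nu^\perp$. We denote by $S_\nu(v)$ the second fundamental form of $\partial U$ at $\mathbf u(\nu)$, evaluated on $\pi_\nu v$.

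Define $X_u$ and $B_u$ by

$$\dot X_u=-X_u\,\partial_x(f+Fu)(t,x_u),\quad X_u(1)=\mathrm{Id},\qquad B_u(t):=X_u(t)F(t,x_u(t)).$$

Then $p=X_u^T\xi$ and $\sigma=B_u^T\xi$. For $u=0$ we write $X$, $B$ and $\sigma_\xi:=B^T\xi$. The last assumption depends on an integer $k$.

**(A3)** For every $t\in[0,1]$, the matrix $[B(t),\dot B(t),\dots,B^{(k)}(t)]$ has rank $n$.

Equivalently, every zero of every $\sigma_\xi$ with $\xi\neq0$ has order at most $k$. For example, fully actuated mechanical systems satisfy (A3) with $k=1$.

Set $[t]:=(t,\bar x(t))$ and $Y(t,s):=X(t)^{-1}B(s)$. For $s\le t$ and $\zeta,\zeta'\in\mathbb R^m$, the second-order kernel of $E$ is

$$K(s,t)(\zeta,\zeta'):=X(t)\big(F_x[t]Y(t,s)\zeta\big)\zeta'+\int_t^1X(r)f_{xx}[r]\big(Y(r,s)\zeta,Y(r,t)\zeta'\big)\,dr. \tag{3}$$

We put $K_\xi:=\langle\xi,K\rangle$.

## 3 Main results

A *configuration* consists of a unit vector $\xi$, times $\tau_1<\dots<\tau_N$ in $[0,1]$ and nonzero vectors $b_1,\dots,b_N\in\mathbb R^m$. Let $\mathcal W$ be the space of $w=(w_1,\dots,w_N)$ with $w_i\in H^1([-1,1];b_i^\perp)$ and $w_i(-1)=0$. Define

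$$\begin{aligned}
I(w)&:=\frac12\sum_i|b_i|\Big(\int_{-1}^0S_{-b_i}(\dot w_i)\,d\theta+\int_0^1S_{b_i}(\dot w_i)\,d\theta\Big),\\
q(w)&:=\sum_i\int_{-1}^1K_\xi(\tau_i,\tau_i)(w_i,\dot w_i)\,d\theta+\sum_{i<j}K_\xi(\tau_i,\tau_j)\big(w_i(1),w_j(1)\big),\\
\kappa&:=\sup\{q(w)\mid w\in\mathcal W,\ I(w)\le1\}.
\end{aligned} \tag{4}$$

If (A3) holds with $k=1$, each unit vector $\xi$ determines a configuration: the $\tau_i$ are the zeros of $\sigma_\xi$, and $b_i:=\dot\sigma_\xi(\tau_i)$. We write $\kappa(\xi)$ for its constant, which is $0$ if there are no zeros, and set $\kappa_*:=\sup_{|\xi|=1}\kappa(\xi)$.

Let $T_i:=b_i^\perp$ if $0<\tau_i<1$, and $T_i:=\mathbb R^m$ otherwise. We call $\xi$ *transversal* if the map $(\zeta_i)\mapsto\sum_iB(\tau_i)\zeta_i$ is injective on $\prod_iT_i$. This holds in particular if $\sigma_\xi$ has no zero, or a single zero at which $B$ is injective. We use the conventions $1/0=\infty$ and $\log0=-\infty$.

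**Theorem 3.1** *Assume (A1), (A2), and (A3) with $k=1$. Then $\kappa_*<\infty$ and the following statements hold.*

1. *$D\le\Gamma$ and $\limsup_{\varepsilon\to0}\varepsilon\log\Gamma(\varepsilon)\le-2/\kappa_*$.*
2. *If $\xi$ is transversal and $\kappa(\xi)>0$, then $\liminf_{\varepsilon\to0}\varepsilon\log D(\varepsilon)\ge-2/\kappa(\xi)$. Moreover, for every small $\varepsilon$ some extremal is not a weak local minimizer of its problem (P).*
3. *If all unit vectors are transversal, then*
$$\lim_{\varepsilon\to0}\varepsilon\log\Gamma(\varepsilon)=\lim_{\varepsilon\to0}\varepsilon\log D(\varepsilon)=-\frac2{\kappa_*}.$$

**Theorem 3.2** *Assume (A1), (A2), and (A3) with $k\ge2$. Then for small $\varepsilon$,*

$$D(\varepsilon)\le\Gamma(\varepsilon)\le C\varepsilon^{2k/(k-1)}.$$

*Suppose in addition that there are a unit vector $\xi$ and $\tau\in(0,1)$ such that*

1. *$\tau$ is the only zero of $\sigma_\xi$, and it has order $k$;*
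2. *$[B(\tau),\dots,B^{(k-1)}(\tau)]$ has rank $km$;*
3. *for some $b\ne0$, the form $K_\xi(\tau,\tau)$ does not vanish identically on $b^\perp\times b^\perp$.*

*Then also $D(\varepsilon)\ge c\,\varepsilon^{2k/(k-1)}$ for small $\varepsilon$.*

**Remark 1** Up to a factor, $I/L-q$ is the quadratic form of [8, Thm. 3.2], with coefficients frozen at the zeros and with $\log|t-\tau_i|$ as time variable. The parameter $L$ corresponds to the time scale $e^{-L/\varepsilon}$, and positivity is lost at $L=1/\kappa$. Let $m=2$, $N=1$, and let $e$ be a unit vector in $b_1^\perp$. Then $q(w)=\frac12K_\xi(\tau_1,\tau_1)(w_1(1),w_1(1))$, and minimizing $I$ for a given endpoint yields

$$\kappa=\frac{r_++r_-}{|b_1|}\,\max\{K_\xi(\tau_1,\tau_1)(e,e),0\}, \tag{5}$$

where $r_\pm$ are the radii of curvature of $\partial U$ at $\mathbf u(\pm b_1)$.

**Remark 2** If $K_\xi(\tau_i,\tau_i)$ is nonzero on $b_i^\perp\times b_i^\perp$ for some $i$, then $q\not\equiv0$. Indeed, segments detect the symmetric part of this form, and if that part vanishes, loops detect the skew part. Replacing $\xi$ by $-\xi$ changes the sign of $q$, so $\kappa>0$ for one of the two signs. By (3), the skew part is $\frac12\langle p(\tau_i),[F\zeta,F\zeta'][\tau_i]\rangle$, where $p=X^T\xi$. In the setting of Theorem 3.1, if it is nonzero on $b_i^\perp$ for a transversal $\xi$, the nonconvexity of $\mathcal R_\varepsilon$ therefore persists under every smooth change of state coordinates.

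**Example 1** Let $U$ be the unit disc and $k\ge1$. Consider, in $\mathbb R^{2k+1}$ and from the origin,

$$\dot y_1=u_1,\quad\dot z_1=u_2,\quad\dot y_{j+1}=y_j,\quad\dot z_{j+1}=z_j\ \ (1\le j<k),\quad\dot x_*=y_k+z_1^2.$$

The map $\xi\mapsto\sigma_\xi$ is an isomorphism onto the pairs of polynomials of degrees at most $k$ and $k-1$. Furthermore, $K_\xi(\tau,\tau)(\zeta,\zeta')=2\xi_*(1-\tau)\zeta_2\zeta_2'$.

For $k=1$ all $\xi$ are transversal. If there is a zero $\tau$, then (5) gives $\kappa(\xi)=4(1-\tau)$ for $\xi_*>0$ and $\kappa(\xi)=0$ for $\xi_*<0$. Hence $\Gamma$ and $D$ are both $\exp(-(1+o(1))/(2\varepsilon))$.

For $k\ge2$, choose $\sigma_\xi$ proportional to $((t-\frac12)^k,0)$. Theorem 3.2 shows that $\Gamma$ and $D$ have exact order $\varepsilon^{2k/(k-1)}$.

**Example 2** Let $U$ be the unit ball of $\mathbb R^3$, $x_0=0$, and

$$\dot x_j=u_j\ \ (j=1,2,3),\qquad\dot x_4=x_1+x_2u_3-x_3u_2.$$

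Again $k=1$ and all $\xi$ are transversal. At a zero, $b_1=(-\xi_4,0,0)$, and $q(w)$ is $2\xi_4$ times the signed area between the plane curve $w_1$ and its chord. If the curve has length $l$, Dido's inequality bounds this area by $l^2/(2\pi)$, while $I(w)\ge|\xi_4|l^2/4$. A half circle traversed at constant speed gives equality in both. Thus $\kappa_*=4/\pi$, and $\Gamma$ and $D$ are both $\exp(-(\pi+o(1))/(2\varepsilon))$.

## 4 Proofs

### 4.1 Preliminary estimates

**Lemma 4.1** *For $u$ and $\tilde u=u+\varepsilon v$ in $\mathcal U_\varepsilon$,*

$$\|B_u-B\|_{W^{1,\infty}}\le C_0\varepsilon,\qquad\|B_{\tilde u}-B_u\|_\infty\le C\|\tilde u-u\|_1, \tag{6}$$

$$E(\tilde u)-E(u)=\varepsilon\int_0^1B_uv\,dt+\varepsilon^2\iint_{s<t}K(s,t)(v(s),v(t))\,ds\,dt+O(\varepsilon^3\|v\|_1^2). \tag{7}$$

*Proof.* By Gronwall's lemma, $(x_u,X_u)$ is a Lipschitz function of $u$ from $L^1$ to $L^\infty$. Since $B_u$ and $\dot B_u$ are smooth functions of $(t,x_u,X_u,u)$, and $B_u$ does not involve $u$ explicitly, (6) follows.

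The difference $\Delta:=x_{\tilde u}-x_u$ is $O(\varepsilon\|v\|_1)$. With coefficients evaluated along $x_u$,

$$\frac d{dt}(X_u\Delta)=\varepsilon B_uv+X_u\Big(\tfrac12\partial_x^2(f+Fu)(\Delta,\Delta)+\varepsilon(F_x\Delta)v\Big)+O(|\Delta|^3+\varepsilon|v||\Delta|^2).$$

In particular $\Delta(t)=\varepsilon\int_0^tY(t,s)v(s)\,ds+O(\varepsilon^2\|v\|_1)$. Insert this into the quadratic terms, replace their coefficients by those for $u=0$, and integrate. The total error is $O(\varepsilon^3\|v\|_1^2)$, and Fubini's theorem gives (7). ∎

**Proof that $D\le\Gamma$.** Let $y\in\operatorname{co}\mathcal R_\varepsilon\setminus\mathcal R_\varepsilon$. Let $E(u)$ be a point of $\mathcal R_\varepsilon$ nearest to $y$, and put $\xi:=(y-E(u))/|y-E(u)|$. Since $\mathcal U_\varepsilon$ is convex, the first-order condition gives $\int\langle B_u^T\xi,\tilde u-u\rangle\,dt\le0$ for all $\tilde u\in\mathcal U_\varepsilon$. So $(u,\xi)$ is an extremal, and

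$$|y-E(u)|=\langle\xi,y-E(u)\rangle\le\max_{z\in\mathcal R_\varepsilon}\langle\xi,z-E(u)\rangle\le\Gamma(\varepsilon).\qquad∎$$

The next lemma is a variant of the decomposition used in [8].

**Lemma 4.2** *There is $C$ such that the following holds for all unit vectors $\nu$.*

1. *Let $\mathbf u(\nu)+v\in U$ and $d:=-\langle\nu,v\rangle$. Then $|v|^2\le Cd$. Moreover, there is $v'\in\nu^\perp$, depending continuously on $(\nu,v)$, with $|v'|\le|v|$, $S_\nu(v')\le2d$ and $|v-v'|\le Cd$.*
2. *If $v'\in\nu^\perp$ and $|v'|\le1/C$, there is $d\ge0$, depending continuously on $(\nu,v')$, with $\mathbf u(\nu)+v'-d\nu\in U$ and $|2d-S_\nu(v')|\le C|v'|^3$.*

*Proof.* Near $\mathbf u(\nu)$, uniformly in $\nu$, the set $U$ is described by $d\ge\phi_\nu(\pi_\nu v)$, where $\phi_\nu(v')=\frac12S_\nu(v')+O(|v'|^3)$. This proves the second statement. It also gives $2d\ge(1-C_1|v|)S_\nu(v)$ for $|v|\le1/C_1$, if $C_1$ is large. When $|v|$ is bounded below, so is $d$, by strict convexity. Hence $|v|^2\le Cd$, and $v':=\max\{1-C_1|v|,0\}\,\pi_\nu v$ has the required properties. ∎

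Let $(u,\xi)$ be an extremal and $\tilde u=u+\varepsilon v\in\mathcal U_\varepsilon$. Where $\sigma\ne0$, put $\nu:=\sigma/|\sigma|$ and $d:=-\langle\nu,v\rangle$. At these times $u=\varepsilon\mathbf u(\nu)$, so Lemma 4.2 applies. Define $\rho\ge0$ by

$$\rho^2:=-\frac1\varepsilon\int_0^1\langle\sigma,v\rangle\,dt=\frac1\varepsilon\int_{\{\sigma\neq0\}}|\sigma|\,d\,dt.$$

For measurable $A\subset\{\sigma\ne0\}$, the Cauchy-Schwarz inequality gives

$$\int_A|v|\,dt\le C\rho\Big(\varepsilon\int_A\frac{dt}{|\sigma|}\Big)^{1/2}. \tag{8}$$

Let $\omega(r)$ be the measure of $\{|\sigma|\le r\}$. Since $v$ is bounded, (7) and (8) imply that for all $r>0$,

$$\varepsilon^{-2}\langle\xi,E(\tilde u)-E(u)\rangle\le C\omega(r)^2-\rho^2\Big(1-C\varepsilon\int_{\{|\sigma|>r\}}\frac{dt}{|\sigma|}\Big). \tag{9}$$

In particular, if (A3) holds with $k=0$, then $\Gamma(\varepsilon)=0$ for small $\varepsilon$.

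### 4.2 The upper bound in Theorem 3.2

We estimate $\omega$ by divided differences, as is usual for sublevel sets (see [6]). Some care is needed because $\sigma-\sigma_\xi$ is only Lipschitz.

By (A3) and compactness, $[0,1]$ splits into finitely many closed intervals with the following property. For every unit $\xi$ and every such interval $J$, some component $\phi$ of $\sigma_\xi$ satisfies $|\phi^{(j)}|\ge c$ on $J$ for some $0\le j\le k$.

Suppose that $J\cap\{|\sigma|\le r\}$ has measure $\alpha>0$. If $j=0$, then $r\ge c/2$ by (6), so $\alpha^k\le Cr$.

If $j\ge1$, choose $j+1$ points of this set at mutual distances at least $\alpha/(j+1)$, and take divided differences of order $j$ at these points. That of $\phi$ has modulus at least $c/j!$. That of $\sigma$ is $O(r\alpha^{-j})$, and that of $\sigma-\sigma_\xi$ is $O(\varepsilon\alpha^{1-j})$ by (6). Thus $\alpha^k\le\alpha^j\le C(r+\varepsilon\alpha)$.

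It follows that $\omega(r)\le Cr^{1/k}$ whenever $r\ge\varepsilon^{k/(k-1)}$. For such $r$,

$$\int_{\{|\sigma|>r\}}\frac{dt}{|\sigma|}\le\int_r^\infty\frac{\omega(s)}{s^2}\,ds\le Cr^{1/k-1}.$$

Take $r=(R\varepsilon)^{k/(k-1)}$ with a large constant $R$. The bracket in (9) is then nonnegative, so $\Gamma(\varepsilon)\le C\varepsilon^2r^{2/k}\le C\varepsilon^{2k/(k-1)}$. ∎

### 4.3 The second variation in logarithmic time

Consider a sequence of extremals $(u,\xi_\varepsilon)$ with $\varepsilon\to0$, and positive numbers $a,\eta$ depending on $\varepsilon$. Put $h:=\varepsilon/a$.

**Definition 4.3** *The sequence* concentrates *on a configuration $(\xi,\tau_i,b_i)$ if $\xi_\varepsilon\to\xi$, $\eta\to0$, $h\to0$, and there are $t_i\to\tau_i$ and measurable sets $\Omega_i\subset\{t\in[0,1]\mid0<|t-t_i|\le\eta\}$ such that*

$$\sigma(t)=a(t-t_i)(b_i+o(1))\ \text{ uniformly on }\Omega_i,\qquad\varepsilon\int_{[0,1]\setminus\bigcup_i\Omega_i}\frac{dt}{|\sigma|}\to0. \tag{10}$$

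*It concentrates* fully *if $\Omega_i=[t_i-\eta,t_i+\eta]\setminus\{t_i\}$ for all $i$.*

Take such a sequence and fix $L>0$. Set

$$\delta_L:=\eta e^{-L/h},\qquad\Omega_i^L:=\{t\in\Omega_i\mid|t-t_i|\ge\delta_L\},\qquad\Lambda w:=\sum_iB(\tau_i)w_i(1).$$

Near $t_i$ we use the increasing change of variable

$$t=t_i+\operatorname{sgn}(\theta)\,\delta_Le^{L|\theta|/h},\quad0<|\theta|\le1,\qquad\frac{dt}{d\theta}=\frac Lh|t-t_i|.$$

Let $\hat v$ be a bounded measurable function that vanishes outside $\bigcup_i\Omega_i^L$ and takes values in $b_i^\perp$ on $\Omega_i^L$. It determines $w\in\mathcal W$ through $\dot w_i\,d\theta=\hat v\,dt$. By (10), $\nu(t)=\operatorname{sgn}(t-t_i)\,b_i/|b_i|+o(1)$ on $\Omega_i$. Changing variables and using $ah=\varepsilon$, we find

$$I(w)=\frac{L+o(1)}{2\varepsilon}\int_0^1|\sigma|\,S_\nu(\hat v)\,dt. \tag{11}$$

Now let $\tilde u=u+\varepsilon v\in\mathcal U_\varepsilon$, and put $l:=\|\hat v\|_1$ and $e:=\|v-\hat v\|_1$. In (7), replace $v$ by $\hat v$ and freeze the coefficients at the $\tau_i$, keeping the term $\varepsilon\int\langle\sigma,v\rangle\,dt=-\varepsilon^2\rho^2$ exact. This gives

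$$\varepsilon^{-2}\langle\xi_\varepsilon,E(\tilde u)-E(u)\rangle=-\rho^2+q(w)+O(e^2+el)+o(l^2), \tag{12}$$

$$\varepsilon^{-1}\big(E(\tilde u)-E(u)\big)=\Lambda w+O(e)+o(l). \tag{13}$$

The errors in (11)–(13) are uniform in $v$ and $\hat v$.

**Proposition 4.4** *Suppose that the sequence concentrates, and that $q\le\lambda I+M|\Lambda\,\cdot\,|^2$ on $\mathcal W$, where $\lambda,M\ge0$ and $\lambda L<1$. Then, for small $\varepsilon$ in the sequence and all $z\in\mathcal R_\varepsilon$,*

$$\langle\xi_\varepsilon,z-E(u)\rangle\le2M|z-E(u)|^2+C\varepsilon^2\delta_L^2. \tag{14}$$

*Proof.* Write $z=E(u+\varepsilon v)$, and let $v'(t)$ be given by the first part of Lemma 4.2. Set $\hat v:=\pi_{b_i}v'$ on $\Omega_i^L$, and $\hat v:=0$ elsewhere. On $\Omega_i^L$ we have $|\hat v-v'|=o(|v'|)$, so $S_\nu(\hat v)\le(2+o(1))d$. By (11),

$$I(w)\le(L+o(1))\rho^2.$$

Next, $\varepsilon\int_{\Omega_i^L}dt/|\sigma|\le Ch\log(\eta/\delta_L)=CL$. By (8), the integral of $|v|$ over $\Omega_i^L$ is $O(\rho)$, and hence $l=O(\rho)$.

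The integral of $|v|$ outside $\bigcup_i\Omega_i$ is $o(\rho)$ by (8) and (10). Over $\Omega_i\setminus\Omega_i^L$ it is $O(\delta_L)$. Finally, $d$ is bounded, so splitting $\Omega_i$ at $|t-t_i|=s$ gives

$$\int_{\Omega_i}d\,dt\le C\Big(s+\frac{\varepsilon\rho^2}{as}\Big)\qquad\text{for all }s>0.$$

Optimizing in $s$ bounds this by $C\sqrt h\,\rho=o(\rho)$. Since $|v-v'|\le Cd$, we conclude that $e=o(\rho)+O(\delta_L)$.

Now (12), (13) and the assumption on $q$ yield

$$\varepsilon^{-2}\langle\xi_\varepsilon,z-E(u)\rangle\le-(1-\lambda L-o(1))\rho^2+C(\delta_L\rho+\delta_L^2)+2M\varepsilon^{-2}|z-E(u)|^2.$$

Maximizing over $\rho$ proves (14). ∎

A nonoptimal extremal does not by itself produce a dent in the reachable set. The next result obtains one from the fact that the form $I/L-q$ loses positivity strictly earlier with free endpoints than with fixed ones.

**Proposition 4.5** *Suppose that the sequence concentrates fully, that $\kappa>0$, and that $(\zeta_i)\mapsto\sum_iB(\tau_i)\zeta_i$ is injective on $\prod_ib_i^\perp$. For all $L>1/\kappa$ close enough to $1/\kappa$ there is $\gamma>0$ such that, for small $\varepsilon$ in the sequence,*

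$$D(\varepsilon)\ge\gamma\,\varepsilon^2\delta_L^2$$

*and $u$ is not a weak local minimizer for $\xi_\varepsilon$. The range of $L$ and the constant $\gamma$ do not depend on the sequence.*

*Proof. Step 1: fixed endpoints.* Let $\kappa_0$ be the supremum in (4) under the additional constraint $w(1)=0$. We claim that $\kappa_0<\kappa$.

The form $q$ is weakly sequentially continuous on $\mathcal W$. If $\kappa_0=\kappa$, then some $w\ne0$ with $w(1)=0$ therefore maximizes $q-\kappa I$ on all of $\mathcal W$. Write $K_i:=K_\xi(\tau_i,\tau_i)$, and take the first variation in a direction $\psi\in\mathcal W$. The terms with $i<j$ vanish because $w(1)=0$. Moreover, $\int K_i(\psi_i,\dot w_i)=-\int K_i(\dot\psi_i,w_i)$. Since $\dot\psi_i$ is arbitrary,

$$\kappa|b_i|\,S_{\pm b_i}(\dot w_i,\cdot)=K_i(w_i,\cdot)-K_i(\cdot,w_i)\quad\text{on }b_i^\perp,\ \text{for a.e. }\theta\text{ with }\pm\theta>0,$$

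where $S$ is polarized. This is a linear differential equation with $w_i(-1)=0$. Hence $w=0$, a contradiction.

Fix $1/\kappa<L<L'<1/\kappa_0$ and $\lambda\in(\kappa_0,1/L')$. Decompose $w\in\mathcal W$ into an affine function and a function $w^0$ vanishing at $\pm1$. Then

$$q(w)-\lambda I(w)\le-(\lambda-\kappa_0)I(w^0)+C|w(1)|\,I(w^0)^{1/2}+C|w(1)|^2\le C|w(1)|^2.$$

By injectivity, the right side is at most $M|\Lambda w|^2$ for some $M$. So (14) holds with $L'$ in place of $L$.

*Step 2: competitors.* Since $L>1/\kappa$, there is a Lipschitz $w\in\mathcal W$ with $2\gamma:=q(w)-I(w)/L>0$. For $0<|\alpha|\le1$, let $\hat v$ correspond to $\alpha\delta_Lw$ under the change of variable with parameter $L$. Then

$$|\hat v(t)|\le C|\alpha|\,\delta_Lh/|t-t_i|\le C|\alpha|h\ \text{ on }\Omega_i^L,\qquad l=O(|\alpha|\delta_L).$$

The second part of Lemma 4.2 provides an admissible control $u_\alpha=u+\varepsilon v$ with $v=\pi_\nu\hat v-d\nu$ and $2d=(1+o(1))S_\nu(\hat v)$. We have $e=o(l)$, and (11) gives $\rho^2=(1+o(1))\alpha^2\delta_L^2I(w)/L$. By (12) and (13), uniformly in $\alpha$,

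$$\langle\xi_\varepsilon,E(u_\alpha)-E(u)\rangle=\alpha^2\varepsilon^2\delta_L^2(2\gamma+o(1)),\qquad E(u_\alpha)-E(u)=\alpha\varepsilon\delta_L(\Lambda w+o(1)). \tag{15}$$

For fixed small $\varepsilon$, we have $u_\alpha\to u$ in $L^\infty$ as $\alpha\to0$. So $u$ is not a weak local minimizer.

*Step 3: the dent.* Let $y:=\frac12(E(u_1)+E(u_{-1}))$, and let $z$ be a point of $\mathcal R_\varepsilon$ nearest to $y$. By (15), $|y-E(u)|=o(\varepsilon\delta_L)$. Hence $|z-E(u)|\le2|y-E(u)|=o(\varepsilon\delta_L)$.

Since $\delta_{L'}/\delta_L\to0$, Step 1 gives $\langle\xi_\varepsilon,z-E(u)\rangle\le o(\varepsilon^2\delta_L^2)$. Using (15) again,

$$D(\varepsilon)\ge\langle\xi_\varepsilon,y-z\rangle\ge(2\gamma+o(1))\,\varepsilon^2\delta_L^2.\qquad∎$$

### 4.4 Proof of Theorem 3.1

By (A3), $|\sigma_\xi|+|\dot\sigma_\xi|\ge c$ for all unit $\xi$, while $|\ddot\sigma_\xi|\le C$. So the $|b_i|$ are bounded below and the zeros are uniformly separated. It follows that $q\le CI$ uniformly in $\xi$, that is, $\kappa_*<\infty$.

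*Statement 1.* We show that any sequence of extremals with $\varepsilon\to0$ and $\xi_\varepsilon\to\xi$ concentrates on the configuration of $\xi$, with $a=1$ and $\eta=\varepsilon$.

By (6), $\sigma\to\sigma_\xi$ in $W^{1,\infty}$. Hence there are fixed disjoint closed intervals $J_i$, neighborhoods of $\tau_i$ in $[0,1]$, such that for small $\varepsilon$ we have $|\dot\sigma-b_i|\le|b_i|/2$ a.e. on $J_i$ and $|\sigma|\ge c$ outside $\bigcup_iJ_i$.

Let $t_i$ minimize $|\sigma|$ on $J_i$, and put $\mu_i:=|\sigma(t_i)|$. Then $t_i\to\tau_i$. On $J_i$ we have $2|\sigma(t)|\ge|\sigma(t)-\sigma(t_i)|\ge|b_i||t-t_i|/2$, so

$$|\sigma(t)|\ge\max\{\mu_i,\ c|t-t_i|\}.$$

Take $\Omega_i:=\{t\in[0,1]\mid\mu_i/\varepsilon<|t-t_i|\le\varepsilon\}$. On this set, $\sigma(t)=\sigma(t_i)+(t-t_i)(b_i+o(1))$ and $\mu_i\le\varepsilon|t-t_i|$. This is the first condition in (10). By the displayed lower bound, the integral of $1/|\sigma|$ outside $\bigcup_i\Omega_i$ is $O(\log(1/\varepsilon))$. This gives the second.

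Let $L<1/\kappa_*$. Proposition 4.4, with $\lambda=\kappa(\xi)$ and $M=0$, bounds the loss of these extremals by $C\varepsilon^4e^{-2L/\varepsilon}$. Every sequence of extremals has a subsequence along which $\xi_\varepsilon$ converges. Hence $\Gamma(\varepsilon)\le e^{-2L/\varepsilon}$ for all small $\varepsilon$, and statement 1 follows.

*Statement 2.* We construct extremals whose switching functions vanish exactly. Let

$$\mathcal G:=\{G\in W^{1,\infty}([0,1];\mathbb R^{n\times m})\mid\|G-B\|_{W^{1,\infty}}\le C_0\varepsilon\}.$$

This set is convex, and it is compact for the uniform norm. For $G\in\mathcal G$ and $\xi'\in\mathbb R^n$ such that $G^T\xi'$ has finitely many zeros, define

$$\Phi(G,\xi'):=B_u,\qquad\text{where }u:=\varepsilon\,\mathbf u(G^T\xi').$$

By (6) and dominated convergence, $\Phi$ is continuous on the set of such pairs, with values in $\mathcal G$. If $\Phi(G,\xi')=G$, then $(u,\xi'/|\xi'|)$ is an extremal.

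If $0<\tau_i<1$, let $t_i$ range over $[\tau_i-\sqrt\varepsilon,\tau_i+\sqrt\varepsilon]$. If $\tau_i=0$, fix $t_i=\varepsilon$, and if $\tau_i=1$, fix $t_i=1-\varepsilon$. Let $P_i$ be the orthogonal projection onto $T_i$. Given $G$ and $(t_i)$, let $\xi'$ be the point nearest to $\xi$ such that

$$P_iG(t_i)^T\xi'=0\quad\text{for all }i.$$

By transversality, the linear map defining these equations is onto $\prod_iT_i$, with a right inverse that is bounded uniformly for small $\varepsilon$. Furthermore $P_iG(t_i)^T\xi=O(\varepsilon)$, because $P_ib_i=0$ at interior zeros. Thus $\xi'=\xi+O(\varepsilon)$, and $\xi'$ depends continuously on $(G,(t_i))$.

The function $G^T\xi'$ is injective on each $J_i$ and nonzero elsewhere, so it has finitely many zeros. At the interior zeros put

$$t_i^+:=t_i-\frac{\langle b_i,G(t_i)^T\xi'\rangle}{|b_i|^2}=\tau_i+O(\varepsilon),$$

and at the others put $t_i^+:=t_i$. The continuous map $(G,(t_i))\mapsto(\Phi(G,\xi'),(t_i^+))$ sends its compact convex domain into itself. By Schauder's theorem it has a fixed point.

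The resulting extremal satisfies $\sigma(t_i)=0$ for all $i$. Thus $\mu_i=0$ in the proof of statement 1, and these extremals concentrate fully along every sequence $\varepsilon\to0$. Proposition 4.5 gives $D(\varepsilon)\ge\gamma\varepsilon^4e^{-2L/\varepsilon}$ for $L$ arbitrarily close to $1/\kappa(\xi)$, as well as the failure of weak local minimality.

*Statement 3.* Combine statements 1 and 2, and take the supremum over $\xi$. ∎

### 4.5 The lower bound in Theorem 3.2

Put $g:=\sigma_\xi^{(k)}(\tau)/k!\ne0$. The third assumption is open in $b$, so we may take $b$ and $g$ linearly independent. By the argument of Remark 2, after changing the sign of $\xi$ if necessary, the configuration $(\xi,\tau,b)$ has $\kappa>0$. The matrix $B(\tau)$ is injective by the second assumption.

The idea is to unfold the zero of order $k$ into a simple zero whose slope is small, but large compared with $\varepsilon$. Take any sequences $\varepsilon\to0$ and $h\to0$ with $h\ge\sqrt\varepsilon$, and set

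$$a:=\varepsilon/h,\qquad\eta:=h\,a^{1/(k-1)}.$$

Then $\varepsilon=o(a)$ and $a\to0$. For $G\in\mathcal G$, let $\xi'$ be the point nearest to $\xi$ such that

$$G(\tau)^T\xi'=0,\qquad\dot B(\tau)^T\xi'=ab,\qquad B^{(j)}(\tau)^T\xi'=0\quad(2\le j<k).$$

By the first two assumptions, $\xi'$ exists, depends continuously on $G$, and equals $\xi+O(a)$. Put $s:=t-\tau$. Taylor's formula for $B^T\xi'$ and the Lipschitz bound on $G-B$ give

$$G(t)^T\xi'=as\,\big(b+O(h)\big)+s^k\big(g+O(|s|+a)\big). \tag{16}$$

Since $b$ and $g$ are independent, this implies

$$|G(t)^T\xi'|\ge c\,(a|s|+|s|^k) \tag{17}$$

on a fixed neighborhood of $\tau$. The inequality extends to $[0,1]$, because $\tau$ is the only zero of $\sigma_\xi$ and $G^T\xi'\to\sigma_\xi$ uniformly.

Schauder's theorem applied to $G\mapsto\Phi(G,\xi')$ now gives an extremal with $\sigma=G^T\xi'/|\xi'|$, where $|\xi'|\to1$. For $|s|\le\eta$ we have $|s|^{k-1}\le h^{k-1}a$. So (16) yields the first condition in (10), with $t_1=\tau$. By (17) and the substitution $|s|=a^{1/(k-1)}r$,

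$$\varepsilon\int_{|t-\tau|>\eta}\frac{dt}{|\sigma|}\le Ch\int_h^\infty\frac{dr}{r+r^k}=O\big(h\log(1/h)\big)\to0.$$

The extremals therefore concentrate fully on $(\xi,\tau,b)$. By Proposition 4.5 there are $L$ and $\gamma$, independent of the sequences, such that eventually

$$D(\varepsilon)\ge\gamma\,\varepsilon^{2k/(k-1)}\chi(h),\qquad\chi(h):=h^{2-2/(k-1)}e^{-2L/h}. \tag{18}$$

Suppose that $D(\varepsilon)\varepsilon^{-2k/(k-1)}\to0$ along some sequence $\varepsilon\to0$. The function $\chi$ is positive and increasing, so we can let $h\ge\sqrt\varepsilon$ tend to zero so slowly that $D(\varepsilon)\varepsilon^{-2k/(k-1)}/\chi(h)\to0$. This contradicts (18) and completes the proof. ∎
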